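# SHARP THRESHOLDS FOR THE SIZE OF CONVEX FORMULATIONS OF ISOTONIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a set of $n$ points with a partial order $\preceq$. Write $\mathcal J(X)$ for the cone of isotonic functions, those $g:X\to\mathbb R$ with $g(x)\le g(y)$ whenever $x\preceq y$. For data $f$ and positive weights $\omega$, the $L_1$ isotonic optimization problem is

$$(\mathrm P):\quad \text{minimize }\sum_{x\in X}\omega(x)\,|f(x)-g(x)|\ \text{ over } g\in\mathcal J(X).$$

In the statistical case of $d$ covariates, $X$ is a subset of $\mathbb R^d$ ordered coordinatewise [1]. Chung [2] treated (P) as a linear program with one order constraint for each covering pair, and solved it together with its dual, a flow problem on those pairs. For polynomially bounded integer data, such flow problems can now be solved in time almost linear in the size of the network [3]. But there may be $n^2/4$ covering pairs. So the remaining question for this approach is how small the program itself can be made.

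Auxiliary variables help when $d$ is small. For fixed $d$, Stout [4] represents the order by a network of size $n(\log n)^{O(1)}$. The recursion of Impagliazzo, Lovett, Paturi and Schneider [5] and of Chan [6] for dominance problems saves a power of $n$ over $n^2$ as long as $d=O(\log n)$. For an order with two levels, the isotonic functions with values in $[0,1]$ form, after a reflection, the stable set polytope of a bipartite graph. Aprile, Faenza, Fiorini, Huynh and Macchia [7] placed the worst-case size of a linear formulation of this polytope between $\Omega(n\log n)$ and $O(n^2/\log n)$. Formulations of other sets by small nonlinear cones are studied in [8] and [9]. Nearly quadratic bounds for monotone circuits for the orthogonal vectors problem appear in [10]. There the points are the input, whereas our programs may depend on the points in any way.

We allow arbitrary convex constraints. A *formulation of size $R$ and arity $s$* of a set $\mathcal S\subseteq\mathbb R^X$ is a system in $g$ and any number of further variables $z$ whose solution set projects onto $\mathcal S$. It consists of any number of linear equations and of $R$ constraints

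$$\Lambda_j(g,z)\in K_j,\qquad j=1,\dots,R,$$

where $\Lambda_j$ is an affine map into $\mathbb R^s$ and $K_j\subseteq\mathbb R^s$ is any convex set. Each $\Lambda_j$ may involve all the variables. Linear programs have arity one. Second-order cone, power cone and exponential cone programs can be written with arity three.

We determine when the worst-case size of a formulation of $\mathcal J(X)$ is $n^{2-o(1)}$, in two settings. For subsets of $\mathbb R^d$ and any fixed arity, this happens exactly when $d/\log n\to\infty$. For arbitrary partial orders, it happens exactly when the arity is $n^{o(1)}$. Both lower bounds come from one theorem, which also covers the dual problem. The hard orders are random, and the bounds concern the size of formulations, not the running time of general algorithms.

The proof tests a slack matrix against a signed measure, as in Rothvoss [11]. The measure penalizes overcounting, in the spirit of [11] and [12], and we use the decomposition into fixed and spread coordinates from [13] and [14]. Three further ingredients are needed. The measure must work with either end of a comparable pair held fixed. The concentration estimate must hold over an alphabet of constant size. Finally, a sampling argument must treat all nonnegative matrices of small rank at once.

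## 2. Formulations of the primal and the dual

The dual problem in [2] maximizes $\sum_x h(x)f(x)$ over a set which we call $\mathcal H(X,\omega)$. It consists of the functions $h$ with $|h|\le\omega$ that are the net outflow of a nonnegative flow directed upward along covering pairs. Summation by parts gives

$$\sum_x h(x)g(x)\le0\qquad(h\in\mathcal H(X,\omega),\ g\in\mathcal J(X)).\tag{1}$$

If $x\preceq y$, then a flow along a chain shows that $(\min\omega)(1_x-1_y)\in\mathcal H(X,\omega)$.

A *slack matrix* of $X$ has rows indexed by a finite list of pairs $x\preceq y$, columns indexed by a finite list of isotonic functions $g$, and entries $g(y)-g(x)$. Repetitions are allowed. The following is a form of the factorization theorems of Yannakakis [15] and of Gouveia, Parrilo and Thomas [16].

**LEMMA.** *If $\mathcal J(X)$ or $\mathcal H(X,\omega)$ has a formulation of size $R$ and arity $s$, then every slack matrix of $X$ is a sum of $R+1$ nonnegative matrices, each of rank at most $s+1$.*

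*Proof.* Take finitely many points of the formulated set and extend each to a solution of the system. Replace $K_j$ by the convex hull of the images of these solutions under $\Lambda_j$. The system is now polyhedral, and its projection lies in the original set.

Let $\lambda$ be an affine function that is nonnegative on the original set. By Farkas' lemma, $\lambda=\lambda_0+\sum_j\lambda_j\circ\Lambda_j$ on the solutions of the linear equations. Here $\lambda_0\ge0$ is a constant, and $\lambda_j$ is an affine function on $\mathbb R^s$ that is nonnegative on the new $K_j$. Do this for finitely many $\lambda$ and evaluate at the chosen solutions. Each of the $R+1$ terms gives a nonnegative matrix of rank at most $s+1$.

For $\mathcal J(X)$, use the points $g$ and the functions $g(y)-g(x)$. For $\mathcal H(X,\omega)$, use the points $(\min\omega)(1_x-1_y)$ and the inequalities (1), then transpose and rescale. ∎

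**LOWER BOUND THEOREM.** *For every $\varepsilon>0$ there are $c,\delta>0$ such that the following holds for all large $n$ and all integers $1\le s\le n^\delta$. There is a set $X$ of $n$ points in $\{0,1\}^d$, with*

$$d\le c\,s^{21}\log n,$$

*for which every formulation of $\mathcal J(X)$ of arity $s$ has size at least $n^{2-\varepsilon}$. The same holds for $\mathcal H(X,\omega)$, for every positive $\omega$.*

Let $\sigma(n,d,s)$ be the least size of a formulation of $\mathcal J(X)$ of arity $s$, maximized over all $n$-point sets $X\subseteq\mathbb R^d$. Let $\sigma(n,\infty,s)$ be the maximum over all partial orders on $n$ points.

**THRESHOLD THEOREM.**

(i) *For each fixed $s\ge1$, we have $\sigma(n,d(n),s)=n^{2-o(1)}$ if and only if $d(n)/\log n\to\infty$.*

(ii) *We have $\sigma(n,\infty,s(n))=n^{2-o(1)}$ if and only if $s(n)=n^{o(1)}$.*

**REMARK 1.** Suppose that a system of the above kind in variables $(f,e,z)$ has the following property: for every $f$, the minimum of $e$ is attained and equals the optimal value of (P). Adding the equation $e=0$ gives a formulation of $\mathcal J(X)$. So the lower bound applies to such programs. The same argument works for every $L_p$ error, and for programs whose value is within any fixed factor of the error.

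**REMARK 2.** A network with auxiliary vertices whose reachability relation on $X$ is $\preceq$ gives a formulation with one inequality per arc. Hence it may need $n^{2-o(1)}$ arcs once $d/\log n\to\infty$. A second-order cone splits into three-dimensional ones, so the same bound holds for the total cone dimension of a second-order cone program. Semidefinite blocks of order $b$ are covered by $s=b(b+1)/2$. We claim nothing about blocks of unrestricted order.

We first prove the upper bound needed for (i), using the recursion of [5] and [6].

**PROPOSITION 1.** *For every $c\ge1$ there is $\delta'>0$ such that $\sigma(n,d,1)=O(n^{2-\delta'})$ whenever $d\le c\log n$.*

*Proof.* Consider tasks $(X',X'',i)$ in which $x_j\le y_j$ for all $x\in X'$, $y\in X''$ and $j>i$. The task is to impose $g(x)\le g(y)$ on the pairs in $X'\times X''$ with $x\preceq y$. Call $|X'||X''|$ its area, and start from $(X,X,d)$.

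If the area is less than $n^{3/2}$, list the inequalities. Otherwise both sets have at least $\sqrt n$ members. If in this case $i=0$, introduce a variable $z$ and write $g(x)\le z\le g(y)$, using $|X'|+|X''|$ inequalities.

In the remaining case, sort the disjoint union of $X'$ and $X''$ by coordinate $i$, putting $X'$ first in ties. Cut the list so that the lower part contains fractions $\alpha$ of $X'$ and $\beta$ of $X''$, with $|\alpha+\beta-1|\le n^{-1/2}$. Pairs with $x$ in the upper part and $y$ in the lower part can be discarded. This leaves two tasks with index $i$ and relative areas $t_1=\alpha\beta$ and $t_2=(1-\alpha)(1-\beta)$, and one task with index $i-1$ and relative area $t_3=\alpha(1-\beta)$. For large $n$ we have $t_1,t_2\le1/3$, so the recursion ends.

We claim that for some $\eta=\eta(c)\in(0,1/2]$, with $\gamma=\eta/(8c)$ and $n$ large,

$$t_1^{1-\eta}+t_2^{1-\eta}+t_3^{1-\eta}/(1+\gamma)\le1.$$

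By uniform continuity it suffices to prove strict inequality when $\alpha+\beta=1$. Put $H(t)=\sqrt t\log(1/t)$, with $H(0)=0$. Then $t^{1-\eta}\le t+\eta H(t)$ on $[0,1]$, so the left side is at most

$$1-\beta^2+\eta\left[2H(\alpha\beta)+H(\alpha^2)-\alpha^2/(16c)\right].$$

The bracket is at most 3, and it is negative when $\beta\le\beta_0$, for some $\beta_0=\beta_0(c)\in(0,1)$. Taking $\eta=\beta_0^2/4$ proves the claim.

It follows that the sum of $(\text{area})^{1-\eta}(1+\gamma)^i$ over the final tasks is at most $n^{2-2\eta+\eta/8}$. So the tasks of area less than $n^{3/2}$ cost at most $n^{2-3\eta/8}$ in all. Every other final task costs at most $2/\sqrt n$ times its area, and the areas sum to at most $n^2$. ∎

*Proof of the Threshold Theorem, assuming the Lower Bound Theorem.* We always have $\sigma\le n^2$. Both "if" statements therefore follow from the Lower Bound Theorem, after padding the points with zero coordinates in (i).

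If $d(n)/\log n$ is bounded along a subsequence, Proposition 1 applies along it. For (ii), let $s\ge2$, divide $X$ into groups of at most $s/2$ points, and use one constraint for each pair of groups. This gives size $O(1+n^2/s^2)$, which saves a power of $n$ along a subsequence unless $s=n^{o(1)}$. ∎

The rest of the paper proves the Lower Bound Theorem.

## 3. A signed measure

A nonnegative summand of a slack matrix must vanish wherever the slack does. We construct a monotone Boolean function for which any short condition that excludes zero slack is much more likely under a second distribution than under a first.

Fix an integer $r\ge1000$ and put $k=r^4$. Choose an integer $\ell$ so large that

$$\theta^{2\ell}e^{\ell^2/r^4}\ge2^{104},\qquad\text{where }\theta=\frac1{2r^2\ell^2}.\tag{2}$$

Let $u$ be the square of a sufficiently large multiple of $\ell$. A *board* is a square array of disjoint sets, called cells. Its rows and columns are its *lines*. Take $k$ red and $k$ blue boards, all disjoint:

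- A red board has $r^2u$ cells, each with $ku/\ell^2$ elements.
- A blue board has $r^4u=ku$ cells, each with $u/\ell^2$ elements.

Let $V_0$ be the set of all elements, and put

$$m_0=|V_0|,\qquad w_0=6ku,\qquad D_0=r^2ku/4.$$

These numbers depend only on $r$.

A *square* is the union of the $\ell^2$ cells in which some $\ell$ rows and some $\ell$ columns of one board meet. A red square has $ku$ elements and a blue square has $u$. A set *fills* a board if it contains one of its squares, and *blocks* the board if it meets all of them. By the Kővári–Sós–Turán theorem [17], for large $u$ any half of the cells of a board include a square. This gives the first of the following two facts. The second is immediate.

**Fact 1.** Blocking a red board takes more than $r^2u/2$ elements. Blocking a blue board takes more than $r^4u/2$.

**Fact 2.** If $Q$ does not fill a board, the board is blocked by a set disjoint from $Q$ that has at most one element in each cell.

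For $A\subseteq V_0$, put $\varphi(A)=1$ if, for every $j\le k$, the set $A$ fills the $j$th blue board or blocks the $j$th red board. Otherwise put $\varphi(A)=0$. This function is monotone. Let $\psi(B)=1-\varphi(V_0\setminus B)$. Then $\psi(B)=1$ exactly when, for some $j$, the set $B$ blocks the $j$th blue board and fills the $j$th red board.

A *cylinder of order $D$* is a family $\{A:A\cap J=Z\}$, where $Z\subseteq J$ and $|J|\le D$. A distribution on sets is *decreasing* if removing elements from a set never lowers its probability.

**PROPOSITION 2.** *There are decreasing distributions $\mu_0,\mu_0'$ on sets of at most $w_0$ red elements, and $\nu_0,\nu_0'$ on sets of at most $w_0$ blue elements, with the following properties.*

(a) *We have $\mu_0'\ge\mu_0/2$ and $\nu_0'\ge\nu_0/2$. Also $\varphi=0$ on the support of $\mu_0$, and $\psi=0$ on the support of $\nu_0$.*

(b) *Let $\nu_0(B)>0$, and let $\mathcal C$ be a cylinder of order $D_0$ with $\mu_0(\mathcal C)>0$. Then either $\mu_0'(\mathcal C)\ge2^{100}\mu_0(\mathcal C)$, or some $A\in\mathcal C$ has $A\cap B=\emptyset$, $|A|\le w_0$ and $\varphi(A)=1$.*

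(c) *Let $\mu_0(A)>0$, and let $\mathcal C$ be a cylinder of order $D_0$ with $\nu_0(\mathcal C)>0$. Then either $\nu_0'(\mathcal C)\ge2^{100}\nu_0(\mathcal C)$, or some $B\in\mathcal C$ has $A\cap B=\emptyset$, $|B|\le w_0$ and $\psi(B)=1$.*

*Proof.* Fix a color. Put $p=\ell^2/(r^2ku)$ for red and $p=\ell^2/(r^4u)$ for blue. We may assume $p\le1/4$. For either color, and any square $\Sigma$ of that color,

$$p|\Sigma|\ge\ell^2/r^4,\qquad pD_0\le r^2\ell^2/4.\tag{3}$$

Let $P$ be the law of the set that contains each element of this color independently with probability $p$. Its expected size is $ku$. To define $P'$, first mark each line independently with probability $\theta$. Discard the cells whose row and column are both marked. Then take each remaining element of this color independently with probability $p'=p/(1-\theta)\le1/2$.

For red, let $\mu_0$ be $P$ conditioned on size at most $2ku$. Let $\mu_0'$ be the average of $\mu_0$ and of $P'$ conditioned on size at most $6ku$. Define $\nu_0,\nu_0'$ in the same way for blue. All four distributions are decreasing. By Fact 1, a red set of at most $2ku$ elements cannot block every red board. A blue set fills no red board. This proves (a).

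For (b) and (c), let $\mathcal C$ be given by $(J,Z)$ and put $Q=J\setminus Z$. The set $Z$ is red in (b) and blue in (c), and $|Z|\le2ku$.

Suppose first that $Q$ contains a square $\Sigma$ of that color. Each element of $Z$ lies on a line that is not a line of $\Sigma$. So with probability at least $\theta^{2\ell}(1-\theta)^{|Z|}$, all of $\Sigma$ is discarded and nothing in $Z$ is. By (3),

$$\frac{P'(\mathcal C)}{P(\mathcal C)}\ge\theta^{2\ell}\left(\frac{1-p'}{1-p}\right)^{|Q|}(1-p')^{-|\Sigma|}\ge\theta^{2\ell}(1-4\theta pD_0)\,e^{p|\Sigma|}\ge\tfrac12\theta^{2\ell}e^{\ell^2/r^4}.$$

Under $P'$, given the marks and the event $\mathcal C$, the expected number of elements outside $J$ is at most $2ku$. So the total size is at most $6ku$ with conditional probability at least $1/2$. Hence the primed distribution gives $\mathcal C$ probability at least $P'(\mathcal C)/4$. The unprimed one gives it at most $2P(\mathcal C)$, by Markov's inequality. The first alternative now follows from (2).

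Suppose in (b) that $Q$ fills no red board. Since $|Q\cup B|<r^2ku/2$, Fact 1 shows that $Q\cup B$ blocks fewer than $k/r^2$ blue boards. For each such index $j$, add to $Z$ a set that blocks the $j$th red board and avoids $Q$, as in Fact 2. For every other $j$, add a square of the $j$th blue board that avoids $Q\cup B$. The resulting set $A$ lies in $\mathcal C$, avoids $B$, and has $\varphi(A)=1$. Its size is at most $2ku+(k/r^2)r^2u+ku\le w_0$.

Suppose in (c) that $Q$ fills no blue board. Since $|Q\cup A|<r^2ku/2$, some red board, say the $j$th, has a square that avoids $Q\cup A$. Add this square to $Z$. Add also a set that blocks the $j$th blue board and avoids $Q$, as in Fact 2. The resulting set $B$ has at most $4ku$ elements and is as required. ∎

Now let $t\ge1$ be any integer, and let $V$ consist of $t$ disjoint copies of $V_0$. Put

$$m=tm_0,\qquad w=tw_0,\qquad D=tD_0/8=r^2w/192.$$

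Let $\mu,\mu',\nu,\nu'$ be the $t$-fold products of the four distributions. They are decreasing. Put $\Phi(A)=1$ if $\varphi=1$ on the part of $A$ in more than $t/2$ of the copies, and $\Phi(A)=0$ otherwise. For disjoint $A,B\subseteq V$ define

$$\Delta(A,B)=\Phi(V\setminus B)-\Phi(A)\in\{0,1\}.$$

This does not increase when $A$ or $B$ grows. Let $\Omega$ be the set of disjoint pairs $(A,B)$ with $|A|,|B|\le w$.

**PROPOSITION 3.** *Let $\mu(A)>0$, and let $\mathcal C$ be a cylinder of order $D$ with $\nu(\mathcal C)>0$. Then either $\nu'(\mathcal C)\ge2^{10t}\nu(\mathcal C)$, or there is $B\in\mathcal C$ such that $(A,B)\in\Omega$ and $\Delta(A,B\setminus S)=0$ whenever $|S|\le t/4$. The same holds with the two sides exchanged.*

*Proof.* The cylinder is a product of $t$ cylinders, and fewer than $t/8$ of them fix more than $D_0$ elements. Apply Proposition 2(c) to the others. If its first alternative holds in at least $t/8$ copies, then part (a) gives

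$$\nu'(\mathcal C)/\nu(\mathcal C)\ge2^{100t/8-t}\ge2^{10t}.$$

Otherwise the second alternative holds in more than $3t/4$ copies. In those copies take the set it supplies. In the rest take only the elements that $\mathcal C$ requires; these are blue and number at most $w_0$ per copy. After any $t/4$ or fewer deletions, $\psi=1$ still holds in more than $t/2$ copies, so $\Delta=0$. For the other side use Proposition 2(b). ∎

Our signed measure vanishes outside $\Omega$. On $\Omega$ it is

$$W(A,B)=\mu(A)\nu(B)-\tfrac18\mu'(A)\nu(B)-\tfrac18\mu(A)\nu'(B)-64^t\bigl(1-\Delta(A,B)\bigr).\tag{4}$$

## 4. Random orders

Let $q\ge q_0$ be an integer, where $q_0$ is sufficiently large in terms of $r$ and **does not depend on $t$**. Put $N=q^{21}$ and $\rho=m/q$. Since $m=tm_0$, we may assume that $\rho\le t/4$, that $3^m\le q^t$, and that

$$(1+1/q)^m,\quad(1-1/q)^{-m},\quad N^\rho,\quad(eq)^\rho\quad\text{are all at most }2^t.\tag{5}$$

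The last of these numbers bounds the number of subsets of $V$ with at most $\rho$ elements. Constants in $O(\cdot)$ below depend only on $r$.

A *label* $a$ consists of one list $a_i$ for each $i\in V$. Each list has $q^{10}$ entries from $[N]=\{1,\dots,N\}$. In a *random label* all entries are independent and uniform. Put $\hat a=\{(i,j):j\text{ occurs in }a_i\}$, and call $a,b$ *disjoint* if $\hat a\cap\hat b=\emptyset$.

We identify subsets of $V\times[N]$ with points of $\{0,1\}^{mN}$. Disjointness then means that $\hat a\preceq\hat b^{\,c}$, where $\hat b^{\,c}$ is the complement. For $\xi\in\Xi=[N]^V$, the function

$$g_\xi(x)=\Phi(\{i:(i,\xi_i)\in x\})$$

is isotonic on the whole cube. For disjoint labels we obtain the row of slacks

$$M_{ab}(\xi)=g_\xi(\hat b^{\,c})-g_\xi(\hat a)=\Delta\bigl(\{i:\xi_i\in a_i\},\{i:\xi_i\in b_i\}\bigr).$$

Let $\chi_{a,i}(j)$ be $N$ times the fraction of entries of $a_i$ that equal $j$. Put

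$$\chi_a^A(\xi)=\prod_{i\in A}\chi_{a,i}(\xi_i),\qquad W_{ab}=\sum_{(A,B)\in\Omega}W(A,B)\,\chi_a^A\chi_b^B.$$

Write $\langle v,v'\rangle$ for the mean of $vv'$ over $\Xi$. For disjoint $A,B$, the product $\chi_a^A\chi_b^B$ is a probability density. It draws $\xi_i$ from the list $a_i$ for $i\in A$, from $b_i$ for $i\in B$, and uniformly otherwise. In particular,

$$\langle v,W_{ab}\rangle\le1\qquad\text{whenever }0\le v\le1.\tag{6}$$

**PROPOSITION 4.** *If $a$ and $b$ are disjoint, then $\langle M_{ab},W_{ab}\rangle\ge1/2$.*

*Proof.* Under the density $\chi_a^A\chi_b^B$, the two arguments of $\Delta$ in $M_{ab}$ contain $A$ and $B$. So the last term of (4) contributes zero. The two middle terms together contribute at least $-1/4$.

For the first term, call a copy of $V_0$ disturbed if it contains some $i\notin A\cup B$ with $\xi_i\in a_i\cup b_i$. Each copy is disturbed with probability at most $2m_0q^{-11}\le1/8$. So with probability at least $3/4$, fewer than $t/2$ copies are disturbed. In that event $M_{ab}(\xi)=1$, by Proposition 2(a). ∎

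Let $U\subseteq V$. A distribution $\pi$ on $[N]^U$ is *spread* if, for each $I\subseteq U$, every value of $\xi_I$ has probability at most $(q/N)^{|I|}$. For $B\subseteq U$ put

$$Y_B(b)=\mathbb E_{\xi\sim\pi}\,\chi_b^B(\xi),\qquad Y_B^*(b)=\sum_{S\subseteq B,\ |S|\le\rho}Y_{B\setminus S}(b).$$

When $q$ is fixed and $t$ is large, $Y_B$ may well vanish. We therefore bound only $Y_B^*$ from below. Giving up a few coordinates of a spread family is an idea familiar from the sunflower bound of [18].

**PROPOSITION 5.** *Let $\pi$ be spread and let $b$ be a random label. With probability at least $1-2^{-tq^2/4}$, every $B\subseteq U$ satisfies*

$$Y_B(b)\le4^t\qquad\text{and}\qquad Y_B^*(b)\ge16^{-t}.$$

*Proof.* The empty set satisfies both bounds, so fix $B\ne\emptyset$. For the moment allow lists of any length $L$. Then $\mathbb E\,Y_B=1$. For $j_1,\dots,j_\tau\in[N]$ we have

$$\mathbb E\prod_{l=1}^\tau\chi_{b,i}(j_l)\le\prod_{l=1}^\tau\Bigl(1+\frac NL\,\#\{l'<l:j_{l'}=j_l\}\Bigr).$$

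To see this, expand each factor as an average over list positions. Positions not used earlier contribute at most 1 in total. A position used earlier contributes $N/L$ if the values agree, and zero otherwise.

Apply this in each coordinate to $\tau$ independent samples from $\pi$. Integrate out the samples, starting with the last, by expanding the product over coordinates and using the spread condition. The result is

$$\mathbb E\,Y_B^\tau\le\prod_{l=1}^\tau\bigl(1+(l-1)q/L\bigr)^m.\tag{7}$$

With $L=q^{10}$ and $\tau=q^8$, the right side is at most $2^{t\tau}$ by (5). Hence $\Pr(Y_B>4^t)\le2^{-tq^8}$.

For the lower bound, first take shorter lists, with $L=q^5$. We claim that

$$\Pr\bigl(Y_B^*<N^{-\rho}/2\bigr)\le\eta:=2^{-4-m/q^3}.\tag{8}$$

By (7), $\mathbb E\,Y_B^2\le e^{m/q^4}$. Let $G$ be the event $Y_B\ge1/2$. If $m<q^3$, Chebyshev's inequality gives $\Pr(G^c)\le8/q\le\eta$, and (8) follows.

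If $m\ge q^3$, the Paley–Zygmund inequality gives $\Pr(G)\ge\frac14e^{-m/q^4}$. In a product of at most $m$ probability spaces, the points at Hamming distance at least $\rho$ from $G$ have measure at most $e^{-\rho^2/m}/\Pr(G)$ [19, Section 2.1]. Take the lists as the coordinates. This measure is then at most $4e^{m/q^4-m/q^2}\le\eta$. Every other $b$ agrees with some $b'\in G$ on $B\setminus S$, for a set $S\subseteq B$ with $|S|\le\rho$. Since each factor $\chi$ is at most $N$,

$$Y_{B\setminus S}(b)=Y_{B\setminus S}(b')\ge N^{-\rho}Y_B(b')\ge N^{-\rho}/2.$$

This proves (8).

We amplify (8) by Hoeffding's averaging device [20]. Divide each list of length $q^{10}$ into $L=q^5$ sublists of length $L$. For $\kappa\in(\mathbb Z/L)^B$, let $b^\kappa$ use sublist number $\kappa_i$ in coordinate $i$. By multilinearity, $Y_B^*(b)$ is the average of $Y_B^*(b^\kappa)$ over $\kappa$.

For each $\kappa$, the $L$ shifts $\kappa+(j,\dots,j)$ select independent lists. Call $\kappa$ poor if the event in (8) occurs for at least half of these shifts. This has probability at most $2^L\eta^{L/2}$. By Markov's inequality, at most half of all $\kappa$ are poor, except with probability at most

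$$2^{L+1}\eta^{L/2}\le2^{-mq^2/2}.$$

When at most half are poor, $Y_B^*(b)\ge N^{-\rho}/8\ge16^{-t}$.

The total failure probability over all $B$ is at most $2^m(2^{-tq^8}+2^{-mq^2/2})\le2^{-tq^2/4}$. ∎

**PROPOSITION 6.** *For every $v:\Xi\to[0,1]$ and every label $a$, a random label $b$ satisfies*

$$\Pr\bigl(\langle v,W_{ab}\rangle>q^{-D/2}\bigr)\le2^{-tq^2/5}.$$

*The same holds with $b$ fixed and $a$ random.*

*Proof.* For $|A|\le w$ put $v_A=N^{-w}v\chi_a^A$, a function with values in $[0,1]$. Then

$$\langle v,W_{ab}\rangle=N^w\sum_{A,B}W(A,B)\langle v_A,\chi_b^B\rangle.\tag{9}$$

We remove pieces from $v_A$ as in [13] and [14]. While the remaining function has mean greater than $q^{-D}$, normalize it to a distribution. Choose $J$, maximal under inclusion, such that some value $\xi_J^0$ has probability at least $(q/N)^{|J|}$. The empty set qualifies, so $J$ exists. The function is at most 1, so $q^{-D}(q/N)^{|J|}<N^{-|J|}$, and hence $|J|<D$. By maximality, the conditional distribution of $\xi_{V\setminus J}$ given $\xi_J=\xi_J^0$ is spread. Remove the restriction of the function to $\{\xi_J=\xi_J^0\}$ as one piece, and continue.

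This produces at most $N^m$ pieces for each $A$, all determined without reference to $b$. The remainders have mean at most $q^{-D}$. Their total contribution to (9) is therefore at most $N^{2w}q^{-D}\le q^{-D/2}$, since $D\ge84w$.

The conclusion of Proposition 5 holds for all pieces at once, except with probability at most $2^mN^m2^{-tq^2/4}\le2^{-tq^2/5}$. Assume that it holds. We show that no piece contributes positively to (9).

The inner product of a piece with $\chi_b^B$ is its mean times $\chi_b^{B\cap J}(\xi^0_J)\,Y_{B\setminus J}$. Group the sets $B$ according to $B\cap J$. It is then enough to prove, for each cylinder $\mathcal C=\{B:B\cap J=Z\}$, that

$$\sum_{B\in\mathcal C}W(A,B)\,Y_{B\setminus J}\le0.\tag{10}$$

The positive term of (4) contributes at most $4^t\mu(A)\nu(\mathcal C)$ to this sum. We may assume that this number is not zero, and apply Proposition 3.

Suppose that $\nu'(\mathcal C)\ge2^{10t}\nu(\mathcal C)$. Deleting elements outside $J$ keeps a set in $\mathcal C$ and does not lower $\nu'$. There are at most $2^t$ sets $S$ with $|S|\le\rho$. Hence

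$$16^{-t}\nu'(\mathcal C)\le\sum_{B\in\mathcal C}\nu'(B)\,Y^*_{B\setminus J}\le2^t\sum_{B\in\mathcal C}\nu'(B)\,Y_{B\setminus J}.$$

So the third term of (4) subtracts at least $\frac18\,32^t\mu(A)\nu(\mathcal C)\ge4^t\mu(A)\nu(\mathcal C)$.

Otherwise let $B$ be the set supplied by Proposition 3. The sets $B\setminus S$ with $S\subseteq B\setminus J$ and $|S|\le\rho$ are distinct members of $\mathcal C$. Each forms with $A$ a pair in $\Omega$ on which $\Delta=0$. So the last term of (4) subtracts at least $64^tY^*_{B\setminus J}\ge4^t$.

This proves (10). With $b$ fixed, use the other half of Proposition 3 and the second term of (4) in place of the third. ∎

Proposition 6 concerns one function $v$, chosen before the random label. A formulation is chosen after all the labels. We can bridge this gap because all the functions $W_{ab}$ lie in one space of small dimension.

**PROPOSITION 7.** *Let $2\le n\le q^{D/4}$. There are labels $a^1,\dots,a^n$ and $b^1,\dots,b^n$ with the following property. Let $M$ be the matrix with one row $M_{a^ib^j}$ for each $(i,j)$ such that $a^i$ and $b^j$ are disjoint. Then every expression of $M$ as a sum of nonnegative matrices of rank at most $q$ has at least $n^2q^{-200w}$ terms.*

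*Proof.* Put $E=q^{43w}$. For $v:\Xi\to[0,1]$, let $\bar v$ be the vector of the numbers

$$\langle v,1_{\{\xi_{A\cup B}=\xi'\}}\rangle,\qquad(A,B)\in\Omega,\quad\xi'\in[N]^{A\cup B}.$$

It depends linearly on $v$ and has at most $3^mN^{2w}\le E$ coordinates, all in $[0,1]$. For any labels, $\langle v,W_{ab}\rangle$ is a linear form in $\bar v$ whose coefficients have absolute value at most $(1+64^t)N^{2w}\le E$. Therefore

$$|\langle v-v',W_{ab}\rangle|\le E^2\|\bar v-\bar v'\|_\infty.\tag{11}$$

*A finite family of tests.* Let $\zeta=1/(4qn^2E^2)$. A *frame* is a list of $q$ vectors $y_1,\dots,y_q$ of the same length as $\bar v$, with coordinates in $\zeta\mathbb Z\cap[0,1]$. Given a frame, consider each choice of $c_1,\dots,c_q\in\zeta\mathbb Z\cap[-1,1]$. If some $v:\Xi\to[0,1]$ satisfies

$$\Bigl\|\bar v-\sum_lc_ly_l\Bigr\|_\infty\le2q\zeta,\tag{12}$$

fix one such $v$ and call it a *representative* of the frame. Call a pair $(a,b)$ *bad* for the frame if $\langle v,W_{ab}\rangle>n^{-2}$ for one of its representatives.

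Both $\log n$ and $\log(1/\zeta)$ are $O(t\log q)$, and $q^{-D/2}\le n^{-2}$. So if either label is fixed and the other is random, Proposition 6 shows that the pair is bad with probability at most

$$(3/\zeta)^q\,2^{-tq^2/5}\le n^{-4}.$$

The number of frames is at most $(2/\zeta)^{qE}\le2^T$, where $T=E^2$.

*Choice of labels.* Choose the $2n$ labels independently at random. For a fixed frame, the bad pairs form a bipartite graph on the indices. The edges of a star are independent given the label at its center, and the edges of a matching are independent. So the graph contains a star or a matching with $T$ edges with probability at most

$$2n\cdot n^Tn^{-4T}+n^{2T}n^{-4T}\le3\cdot4^{-T}.$$

If it contains neither, it has fewer than $2T^2$ edges, because the ends of a maximal matching meet every edge. Hence, except with probability $3\cdot2^{-T}$, every frame has fewer than $2T^2$ bad pairs.

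Two random lists share a value with probability at most $q^{20}/N=1/q$. By (5), two random labels are disjoint with probability at least $2^{-t}$. Since $M$ has at most $n^2$ rows, it has at least $2^{-t-1}n^2$ rows with probability at least $2^{-t-1}$. This exceeds $3\cdot2^{-T}$, so we can fix labels with both properties.

*One summand.* Let $M'$ have rank at most $q$, with $0\le M'\le M$. Its rows $M'_{ab}$ are functions from $\Xi$ to $[0,1]$. Among them choose a basis of the row space of largest volume, and pad it with zero functions to length $q$. By Cramer's rule, every row is a combination of these functions with coefficients in $[-1,1]$.

Rounding the vectors $\bar v$ of these $q$ functions to the grid gives a frame. Rounding the coefficients as well shows that every row of $M'$ satisfies (12), for this one frame and suitable $c_l$. So each row $v$ has a representative $v'$ with $\|\bar v-\bar v'\|_\infty\le4q\zeta$. By (11), $\langle M'_{ab},W_{ab}\rangle\le2n^{-2}$ unless $(a,b)$ is bad for the frame. Using (6) for the bad pairs, we get

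$$\sum_{\text{rows}}\langle M'_{ab},W_{ab}\rangle\le2+2T^2\le3E^4.$$

By Proposition 4, the same sum for $M$ is at least $2^{-t-2}n^2$. So the number of summands is at least $n^2/(12\cdot2^tE^4)\ge n^2q^{-200w}$. ∎

**REMARK 3.** Join $i$ to $j$ in a bipartite graph when $a^i$ and $b^j$ are disjoint. For each $\xi$, the indices $i$ with $g_\xi(\hat a^i)=1$ and the indices $j$ with $g_\xi((\hat b^j)^c)=0$ form a stable set. The matrix $M$ records the slacks of the edge inequalities at these sets. So the size bound proved next also holds for stable set polytopes of bipartite graphs, with the same range of arities.

*Proof of the Lower Bound Theorem.* We may assume $\varepsilon<1$. Fix $r\ge1000/\sqrt\varepsilon$. This determines $m_0,w_0,D_0$ and $q_0$. Put $K=D_0/32$ and $\delta=1/(2K)$.

Given $s\le n^\delta$, let $q=\max(q_0,s+1)$. For large $n$ we have $q^K\le n$. Let $t$ be the least integer with $q^{Kt}\ge n$. Since $Kt=D/4$,

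$$n\le q^{D/4}\le n^2\qquad\text{and}\qquad t\le\log n.$$

Since $D/4=r^2w/768$, it follows that

$$q^{200w}\le n^{307200/r^2}\le n^{\varepsilon/2}.$$

Apply Proposition 7 with $\lfloor n/2\rfloor$ in place of $n$. Let $X$ consist of the points $\hat a^i$, the complements of the points $\hat b^j$, and enough further points of the cube to make $n$ in all. The dimension is

$$d=mN=t\,m_0\,q^{21}\le c\,s^{21}\log n,$$

where $c$ depends only on $\varepsilon$. The functions $g_\xi$ are isotonic on the whole cube, so $M$ is a slack matrix of $X$.

Suppose that $\mathcal J(X)$ or $\mathcal H(X,\omega)$ has a formulation of size $R$ and arity $s$. By the Lemma, $M$ is a sum of $R+1$ nonnegative matrices of rank at most $s+1\le q$. Hence

$$R+1\ge\lfloor n/2\rfloor^2\,n^{-\varepsilon/2},$$

and so $R\ge n^{2-\varepsilon}$ for all large $n$. ∎
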